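\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathcal{W}}
\newcommand{\vM}{v_{\mathrm{M}}}
\newcommand{\aM}{a_{\mathrm{M}}}
\newcommand{\am}{a_{\mathrm{m}}}
\newcommand{\tin}{t_{\mathrm{in}}}
\newcommand{\tA}{t_{\mathrm{A}}}
\newcommand{\tC}{t_{\mathrm{C}}}
\newcommand{\sD}{\sigma_{\mathrm{D}}}
\newcommand{\pD}{p_{\mathrm{D}}}
\newcommand{\vD}{v_{\mathrm{D}}}
\newcommand{\AD}{A_{\mathrm{D}}}
\newcommand{\Acc}{\textsc{Acc}}
\newcommand{\Dec}{\textsc{Dec}}

\begin{document}
\title{The Minimax Regret of Safe Scheduling with Inertial Constraints against Competitors with a Clearance Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent with bounded velocity and acceleration has to pass a resource that is also used by non-cooperative agents. For one other agent, Yang and Shen proposed a one-step minimax policy and proved that it is safe. This article strengthens their safety theorem by an optimal performance guarantee. We assume, as they do, that the agent can initially stop before the resource and that the others leave by a known time. We construct a causal policy that is safe against any number of agents and any pattern of observations. Its cost exceeds that of every robustly safe competitor keeping a clearance margin $R$ by at most
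\[
R=\frac{\vM^2}{2\aM}\exp\Big(-\frac4\omega\arctan\frac1\omega\Big),\quad \omega=\sqrt{3+\frac{4\am}{\aM}},
\]
where $\vM$, $\aM$ and $\am$ bound the velocity, acceleration and deceleration. No margin is needed if the agent has to yield. No safe policy, even a randomized one, guarantees a smaller constant for all decision periods and horizons. For deterministic policies in general scenarios, some margin is necessary, and if the resource demand is at least $\vM^2/(2\aM)$, the margin cannot be reduced without raising the regret. At the parameters of Yang and Shen, $R\approx42.0$, whereas the worst-case regret of their policy is at least $66.6$.
\end{abstract}

\section{Introduction}
Vehicles at an intersection and robots at a narrow passage share a piece of space that only one of them may use at a time. Inertia makes the scheduling of such a resource a control problem. An agent that waits close to the resource can enter soon after an unexpected release, but it enters slowly. An agent that waits far away can enter at full velocity, but only if it learns of the release early enough.

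The literature can be grouped by what is assumed about the other users of the resource. In the first group they obey a common protocol, such as reservation \cite{DS} or polling \cite{MK}. In the second group the aim is to preserve safety with as little intervention as possible \cite{CD}, also in the presence of uncontrolled vehicles \cite{ARCD}. In the third group the resource is a traffic light whose switching time has a known distribution, and an expected cost is minimized \cite{GV,BCT}. In particular, Bal\'azs, Crane and Tallis \cite{BCT} find the optimal approach to a red light of uniform or exponential duration, under the kinematic constraints used here.

The closest work is that of Yang and Shen \cite{YS}, who assume neither a protocol nor a distribution. Their agent describes one other agent by an uncertainty set, and moves to the state with the best worst-case value at the next decision time. Their guarantee \cite[Theorem~1]{YS} is that the resulting trajectory is safe; its cost is studied by simulation. The framework was carried over to several non-cooperative agents \cite{YSj} (we rely on the account of that paper in \cite{YSm}) and to mixed traffic \cite{YSm}. The efficiency theorem of \cite{YSm} assumes that no non-cooperative vehicle is present. We know of no earlier result that determines how much cost a safe policy must lose to the unknown behavior of the others.

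In this article we measure that loss by the regret \cite{Sav} with respect to the best safe policy for the scenario that actually occurs. A benchmark of this kind was proposed for motion planning in unknown environments by Janson, Hu and Pavone \cite{JHP}. A narrowly missed opportunity to pass can cause an arbitrarily long wait, so we ask the competitor to clear the resource with a fixed distance to spare. This is a form of the resource augmentation used for online algorithms \cite{ST,KP}. Under the initial condition and the finite horizon of \cite{YS}, we obtain the following results.
\begin{itemize}
\item We give an explicit policy that is safe against any number of agents, for arbitrary decision times and with no shape assumption on the uncertainty sets. Against competitors with margin $R$, it loses at most $R$ in cost and is never more than $R$ behind. If the agent has to yield, the same holds without a margin (Theorem~\ref{thm:main}).
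\item We prove a lower bound that tends to $R$ for short decision periods and long horizons. It holds for every margin and for randomized policies, already with one other agent that is observed exactly (Theorem~\ref{thm:lower}). In the same scenarios, the regret of the policy of \cite{YS} is asymptotically at least $\vM^2/(2\aM)>R$ (Proposition~\ref{prop:YS}).
\item We show that deterministic policies need a positive margin to have bounded regret in general scenarios. When the resource demand is at least $\vM^2/(2\aM)$, they need the margin $R$ to have regret $R$ for all decision periods and horizons (Theorem~\ref{thm:margin}).
\end{itemize}

Section~\ref{sec:model} sets up the model and the regret. Section~\ref{sec:prep} constructs the trajectories from which the policy is built. Section~\ref{sec:policy} states the policy and the three theorems. Section~\ref{sec:disc} interprets them, Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:conc} concludes. The proofs are collected in the Appendix.

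\emph{Notations:} Ordered pairs are written $\langle p,v\rangle$, and $\triangleq$ marks a definition. A superscript, as in $p^\sigma(t)$, names the trajectory to which a quantity belongs. Quantities of a trajectory $\sigma'$ are also marked by a prime. A dot denotes a time derivative.

\section{Modelling and Problem Formulation}\label{sec:model}
We take the kinematics and the cost from \cite{YS} and allow any number of other agents.

\subsection{System Model}
The controlled agent $s_0$ has position $p(t)$, velocity $v(t)$ and acceleration $a(t)$ along its track. A \emph{trajectory} is a motion with
\begin{equation}\label{eq:kin}
0\le v(t)\le\vM,\qquad -\am\le a(t)\le\aM,
\end{equation}
where the three bounds are positive. The agent occupies the resource when $p(t)\in(0,L)$, where $L>0$ is its resource demand. It is \emph{safe} if it never does so together with one of the other agents $s_1,\dots,s_n$. The initial state satisfies
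\begin{equation}\label{eq:init}
p(0)+\frac{v(0)^2}{2\am}\le0 .
\end{equation}

Decisions are made at times $0=t_0<t_1<\cdots$ with $t_k\to\infty$. At $t_k$, a causal policy fixes the trajectory on $[t_k,t_{k+1}]$. The other agents are known to release the resource by a time $B$, which may be arbitrarily large.

The knowledge of $s_0$ at $t_k$ is an open set $\W_k$ that contains every later time at which another agent occupies the resource. We only require
\begin{equation}\label{eq:info}
\W_{k+1}\subseteq\W_k\subseteq(t_k,B).
\end{equation}
For $n=1$, this is the set $\W(\mathcal I_k)$ of \cite{YS}. For several agents one takes the union of these sets. Delayed or lost observations only make $\W_k$ larger. A \emph{scenario} consists of the motions of the other agents and the observations of $s_0$, and it determines the sequence $(\W_k)$. We call it \emph{yielding} if every non-empty $\W_k$ is an interval with left endpoint $t_k$. This describes an agent that has to let all the others pass first.

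\subsection{Formulation of the Scheduling Problem}
Let $\tin\triangleq\inf\{t\mid p(t)>0\}$. The scheduling cost of a safe trajectory is
\begin{equation}
C(\sigma)\triangleq\vM\tin^\sigma+\frac{\big(\vM-v^\sigma(\tin^\sigma)\big)^2}{2\aM},
\end{equation}
and it is infinite if the trajectory never enters.

Observations may cease at any time. Each decision must therefore leave the agent a way to remain safe on its current knowledge.

\begin{definition}[Admissible Trajectory]
Let $m\ge0$. A trajectory $\sigma$ from the given initial state is \emph{$m$-admissible} in a scenario if, for every $k$, some trajectory coincides with $\sigma$ on $[0,t_{k+1}]$ and satisfies
\begin{equation}\label{eq:backup}
p(t)\notin(0,L+m),\qquad\forall\,t\in\W_k .
\end{equation}
We call the latter trajectory a \emph{backup} at $t_k$, and $m$ the \emph{clearance margin}. A policy is \emph{robustly safe} if its output is $0$-admissible in every scenario.
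\end{definition}

For $m=0$, \eqref{eq:backup} is the robust safety condition of \cite{YS}. An admissible trajectory is safe, because it agrees with the backup at $t_k$ on $(t_k,t_{k+1}]$. Every admissible trajectory is also the output of a robustly safe policy, namely the one that follows it while the sets $\W_k$ are the expected ones and otherwise switches to the last backup. (If already $\W_0$ is unexpected, that policy brakes and waits until $B$.)

\begin{definition}[Regret]
The \emph{$m$-regret} of a policy with output $\sigma$ in a given scenario is
\begin{equation}
C(\sigma)-\inf\{C(\sigma')\mid\sigma'\text{ is $m$-admissible}\}.
\end{equation}
For a randomized policy, the scenario is fixed in advance and $C(\sigma)$ is replaced by its expectation.
\end{definition}

The competitor $\sigma'$ may thus be chosen with full knowledge of all future observations.

\vspace{0.15cm}
\textbf{Problem:} Find a robustly safe causal policy whose largest regret is as small as possible.

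\subsection{Sketch of the Article}
We first construct a virtual vehicle, the guide, which reaches the resource at a prescribed target time. The policy follows the guide and moves the target forward in time whenever an earlier window can be used safely. We compare it first with competitors that respect the same targets, and then show that every $R$-admissible trajectory does so.

Until Section~\ref{sec:num}, time is measured in units of $\vM/\aM$ and length in units of $\vM^2/\aM$. Thus $\vM=\aM=1$, and we put
\begin{gather}
\beta\triangleq\am/\aM,\qquad\kappa\triangleq1+\beta,\qquad\omega\triangleq\sqrt{4\kappa-1},\\
\phi_*\triangleq2\arctan\frac1\omega,\qquad\rho\triangleq e^{-\phi_*/\omega},\qquad R\triangleq\frac{\rho^2}2 .
\end{gather}

\section{Theoretical Preparations}\label{sec:prep}
As in \cite{YS}, an \Acc{} trajectory has acceleration $1$ until its velocity is $1$, and a \Dec{} trajectory has acceleration $-\beta$ until it stops. Among the continuations of a given state, they have at all times the largest and the smallest velocity, respectively.

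\subsection{Lag Function}
The \emph{lag} of a trajectory is
\begin{equation}
\Phi(t)\triangleq t-p(t)+\tfrac12\big(1-v(t)\big)^2 .
\end{equation}
Up to constants, this function also appears in \cite{YSm,BCT}. We have
\begin{equation}\label{eq:lag}
\dot\Phi=(1-v)(1-a)\ge0,\qquad C=\Phi(\tin).
\end{equation}
The lag is constant under \Acc{}, so it is the cost that the agent would pay if the resource became free at time $t$.

For $\theta\ge0$, define the non-decreasing function
\begin{equation}
\psi(\theta)\triangleq\eta-\tfrac12\kappa\eta^2,\qquad\text{where }\eta=\min\{\theta,1/\kappa\}.
\end{equation}
An agent that can still stay out of the resource until time $T$ has $\Phi(t)\ge t+\psi(T-t)$, by Lemma~\ref{lem:brake} in the Appendix. The guide will exceed this bound by exactly $R$ at all times.

\subsection{Guide Trajectory}
Consider the arc
\begin{equation}\label{eq:spiral}
\theta=\frac{2\rho}{\omega}e^{\phi/\omega}\sin\phi,\quad
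y=\rho e^{\phi/\omega}\Big(\cos\phi+\frac{\sin\phi}{\omega}\Big)
\end{equation}
for $0\le\phi\le\phi_*$. It is a linear image of a logarithmic spiral.

\begin{proposition}\label{prop:profile}
The arc \eqref{eq:spiral} is the graph of a function $y(\theta)$ on $[0,1/\kappa]$ with $y(0)=\rho$, $y(1/\kappa)=1$ and $0\le dy/d\theta\le1$. Extend it by $y=1$ for $\theta>1/\kappa$, and let $D(\theta)\triangleq\int_0^\theta(1-y)$ and $d\triangleq D(1/\kappa)$. Then
\begin{gather}
D(\theta)+\tfrac12y(\theta)^2=\psi(\theta)+R,\qquad\forall\,\theta\ge0,\label{eq:equal}\\
d=R-\frac{\beta}{2\kappa}\le\frac1{6\kappa^2},\qquad
\int_0^{1/\kappa}\frac{d\theta}{y(\theta)}=-\ln(2R).\label{eq:d}
\end{gather}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:profile}.
\end{IEEEproof}

\begin{definition}[Guide]
The guide with target $T$ and scale $\lambda\in(0,1]$ has the position
\begin{equation}
q_{\lambda,T}(t)\triangleq-\lambda^2D\big((T-t)/\lambda\big),\qquad t\le T .
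\end{equation}
We also put $q_{0,T}\triangleq0$.
\end{definition}

The guide rests at $-\lambda^2d$ until $T-\lambda/\kappa$. It then moves with acceleration in $[0,1]$, and reaches the resource at time $T$ with velocity $\lambda(1-\rho)$. Scales below $1$ are needed only when $s_0$ initially cannot stop at or before $-d$.

\subsection{Plans and Their Performance}
Consider a state at time $\tau$ and a target $T\ge\tau$ such that the \Dec{} continuation has $p(T)\le0$. A continuation \emph{stays behind} a guide $q$ if $p\le q$ on $[\tau,T]$.

\begin{definition}[Plan]\label{def:plan}
If $T=\tau$, the plan with target $T$ is the \Acc{} continuation. If $T>\tau$, make the following choices.
\begin{itemize}
\item The scale $\lambda$ is the largest number in $[0,1]$ such that the \Dec{} continuation stays behind $q\triangleq q_{\lambda,T}$.
\item $\tA$ is the largest time in $[\tau,T]$ such that \Acc{} until $\tA$, followed by \Dec{}, stays behind $q$.
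\item If $\tA<T$, then $\tC$ is the first time in $[\tA,T]$ at which this \Acc-\Dec{} trajectory satisfies
\begin{equation}\label{eq:contact}
p=q,\qquad v\ge\dot q .
\end{equation}
If $\tA=T$, then $\tC\triangleq T$.
\end{itemize}
The plan is \Acc{} on $[\tau,\tA)$, \Dec{} on $[\tA,\tC)$, equal to the guide on $[\tC,T)$, and \Acc{} from $T$ on.
\end{definition}

\begin{proposition}\label{prop:plan}
The plan is a well-defined trajectory. It has $p(T)\le0$. If $T>\tau$, it stays behind its guide and has $v>0$ on $[\tA,\tC)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:plan}.
\end{IEEEproof}

A \emph{run} is given by times $0=\tau_0<\dots<\tau_N$ and targets $T_0\ge\dots\ge T_N\ge\tau_N$. On $[\tau_i,\tau_{i+1})$, where $\tau_{N+1}\triangleq\infty$, it follows the plan with target $T_i$ from its state at $\tau_i$. We call this plan $i$. Plan $0$ exists by \eqref{eq:init}, and plan $i+1$ exists because plan $i$ has $p(T_{i+1})\le p(T_i)\le0$.

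\begin{proposition}\label{prop:compare}
Let $\sigma$ be a run and $\sigma'$ a trajectory with the same initial state. Suppose that for every $i$ and every $t\in[\tau_i,\tau_{i+1})$ with $t<T_i$, the \Dec{} continuation of $\sigma'$ from time $t$ has $p(T_i)\le0$. Then
\begin{equation}\label{eq:guarantee}
C(\sigma)\le C(\sigma')+R,\quad p^{\sigma'}(t)\le p^\sigma(t)+R\ \ \forall\,t\ge0 .
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:compare}.
\end{IEEEproof}

In particular, the loss does not accumulate when the target is changed many times.

\section{Minimax Regret Control Policy}\label{sec:policy}

\subsection{Policy Statement and Performance Guarantee}
A \emph{window} at $t_k$ is a connected component of $[t_k,\infty)\setminus\W_k$ of length at least $L$. There are finitely many windows, and the last one is unbounded. Algorithm~\ref{alg} stores a target $T$, initially $+\infty$, together with a plan. Keeping a stored safe continuation until a new one has been verified is a standard device; see, e.g., \cite{ARCD}.

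\begin{algorithm}[t]
\caption{Choice of the window and the plan at $t_k$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Current state, $\W_k$, stored target $T$ and plan.
\ENSURE Trajectory on $[t_k,t_{k+1}]$.
\FOR{each window, with endpoints $\alpha<\gamma\le\infty$, such that $\alpha<T$}
\STATE Form the plan with target $\alpha$ from the current state.
\STATE Accept the window if $\gamma=\infty$ or this plan has $p(\gamma)\ge L$.
\ENDFOR
\IF{some window is accepted}
\STATE Store the target $\alpha$ and the plan of the earliest one.
\ENDIF
\STATE Return the stored plan on $[t_k,t_{k+1}]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider any number of other agents, any decision times, any initial state satisfying \eqref{eq:init} and any scenario satisfying \eqref{eq:info}. The output $\sigma$ of Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(i)] It is $0$-admissible, hence safe, and has finite cost.
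\item[(ii)] Both inequalities in \eqref{eq:guarantee} hold for every $R$-admissible trajectory $\sigma'$. In particular, the $R$-regret is at most $R$.
\item[(iii)] In a yielding scenario they hold for every $0$-admissible $\sigma'$. In particular, the $0$-regret is then at most $R$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

For $n=1$, the safety in part (i) is the guarantee that \cite[Theorem~1]{YS} gives for its policy. The bounds in parts (ii) and (iii) do not depend on $n$, $L$, $B$, the initial state or the decision times.

\subsection{Optimality of the Regret}
All lower bounds use the setting
\begin{equation}\label{eq:setting}
n=1,\quad t_k=k\delta,\quad B=t_K,\quad p(0)+\frac{v(0)^2}{2\beta}\le-\frac12,
\end{equation}
with $s_1$ subject to constraints of the form \eqref{eq:kin}. The last condition leaves $s_0$ room to stop and then regain full velocity before the resource. Below, $t^\star>0$ is the constant of Lemma~\ref{lem:reach}. It depends only on $\beta$ and the initial state.

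For $1\le j\le K$, let $\mathcal S_j$ be the following scenario. The agent $s_1$ rests inside the resource, at a fixed position from which it can leave within one period. It stays there at least until $t_{j-1}$ and leaves exactly at $t_j$. Its state is observed without error or delay at every decision time. Thus $\W_k=(t_k,B)$ for $k<j$ and $\W_k=\varnothing$ for $k\ge j$, so $\mathcal S_j$ is yielding.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:setting} and $B\ge t^\star$. Consider a causal policy, possibly randomized, that is almost surely safe in $\mathcal S_1,\dots,\mathcal S_K$. For every $m\ge0$, its $m$-regret in one of these scenarios is at least
\begin{equation}
R-\delta-\tfrac12e^{-(B-t^\star)} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

By Theorems~\ref{thm:main} and \ref{thm:lower}, the least $m$-regret that can be guaranteed for all decision times, horizons and initial states is \emph{exactly} $R$. This holds over all scenarios for every $m\ge R$, and over yielding scenarios for every $m\ge0$.

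\subsection{Necessity of the Margin}
When $s_0$ may pass before another agent, the margin cannot be removed from Theorem~\ref{thm:main}(ii).

\begin{theorem}\label{thm:margin}
Fix $\delta$ and an initial state as in \eqref{eq:setting}, and fix $m\ge0$ and $r<\infty$. Suppose that for every $B=t_K$ there is a deterministic robustly safe causal policy whose $m$-regret is at most $r$ in all scenarios with $n=1$. Then:
\begin{itemize}
\item[(i)] $m\ge\beta\min\{L,1/(2\kappa^2)\}$.
\item[(ii)] If $L\ge1/2$ and $m<R$, then
\begin{equation}
r\ge R+\frac{2R}{1-2R}(R-m)-\delta .
\end{equation}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:margin}.
\end{IEEEproof}

\section{Discussions}\label{sec:disc}

\subsection{Intuitions}
Suppose that the resource will be free by time $T$, but may be released earlier without warning. Given enough room and time, the best competitor for a release at time $t$ pays $t+\psi(T-t)$. By \eqref{eq:equal}, an agent on the guide of scale $1$ pays exactly $R$ more, whatever $t$ is. To do uniformly better over a long wait, an agent would have to get ahead of the guide and stay ahead. It would then enter before $T$.

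The gradual start of the guide matters. Let $0\le\theta\le1$, and suppose that an agent rests at $-\theta^2/2$ until $T-\theta$, the first time at which \Acc{} is robustly safe. If the release occurs at that time, it loses
\begin{equation}\label{eq:queue}
\frac{\theta^2}2+\frac12-\psi(\theta)\ge\frac{\kappa}{2(\kappa+1)} .
\end{equation}
This is how the queueing policies of \cite{YS} behave after a long wait.

\subsection{Comparison with the One-Step Policy}
The one-step policy weighs a possible immediate release by its whole manageable cost, including the part that no competitor could avoid. As a result, it gives up its run-up distance during a long wait.

\begin{proposition}\label{prop:YS}
Fix $\delta$ and an initial state as in \eqref{eq:setting}, and let $m\ge0$. In the scenario $\mathcal S_K$, the $m$-regret of \cite[Algorithm~1]{YS} is at least $1/2-o(1)$ as $K\to\infty$.
\end{proposition}
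\begin{IEEEproof}
See Appendix~\ref{app:YS}.
\end{IEEEproof}

Since $R<1/2$, parts (ii) and (iii) of Theorem~\ref{thm:main} fail for that policy, whatever the value of $\beta$. This compares worst cases; we do not claim that Algorithm~\ref{alg} is cheaper in every scenario.

\section{Numerical Results}\label{sec:num}
The numbers in this section are evaluations of the formulas above, in the original units. Table~\ref{tab} gives the ratio of $R$ to the lower bound $\vM^2/(2\aM)$ of Proposition~\ref{prop:YS}.

\begin{table}[h]
\centering
\caption{The minimax regret relative to $\vM^2/(2\aM)$}\label{tab}
\begin{tabular}{c|cccccc}
$\am/\aM$ & $\to0$ & $1/2$ & $1$ & $4/3$ & $2$ & $4$\\\hline
$\rho^2$ & $0.298$ & $0.471$ & $0.579$ & $0.630$ & $0.702$ & $0.813$
\end{tabular}
\end{table}

The experiments of \cite{YS} use $\vM=20$, $\am=4$, $\aM=3$ and $L=5$. The guide of scale $1$ then waits at distance $3.90$ from the resource, starts $2.86$ time units before its target, and enters with velocity $4.13$. The regret is at most $R\approx42.0$. The bound \eqref{eq:queue} is about $46.7$, and that of Proposition~\ref{prop:YS} is about $66.7$.

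Here $L<\vM^2/(2\aM)$, so Theorem~\ref{thm:margin}(ii) does not apply. For these parameters, our results place the smallest margin that permits deterministic regret $R$ in all scenarios between $6.6$ and $42.0$.

\section{Conclusion}\label{sec:conc}
An inertially constrained agent that can initially stop is able to remain safe among any number of non-cooperative agents, while losing at most $R$ to every robustly safe competitor with clearance margin $R$. In yielding scenarios no margin is required. As a bound for all decision periods and horizons, the constant $R$ is optimal. For $L\ge\vM^2/(2\aM)$, the margin is also the smallest with which a deterministic policy attains it. The smallest such margin for shorter resource demands remains open.

\appendix
Appendix~\ref{app:lemmas} contains four lemmas, and the remaining subsections prove the results in the order of their statements.

\subsection{Lemmas}\label{app:lemmas}
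\begin{lemma}\label{lem:brake}
Let $\lambda>0$ and $\theta\ge0$. If the \Dec{} continuation of $\langle p,v\rangle$ has a non-positive position after a duration $\theta$, then
\begin{equation}
-p+\tfrac12(\lambda-v)^2\ge\lambda^2\psi(\theta/\lambda).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\eta=\min\{\theta,\lambda/\kappa\}$. The position after the duration $\eta$ is non-positive, so $-p\ge v\eta-\beta\eta^2/2$. Also, $(\lambda-v)^2/2\ge\eta(\lambda-v)-\eta^2/2$. The two right-hand sides add up to $\lambda\eta-\kappa\eta^2/2=\lambda^2\psi(\theta/\lambda)$.
\end{IEEEproof}

Define the \emph{launch position} $A\triangleq p-v^2/2$. It is non-decreasing along every trajectory, since $\dot A=v(1-a)$. In particular, a guide of scale $\lambda$ satisfies
\begin{equation}\label{eq:Aguide}
-\lambda^2d\le q-\tfrac12\dot q^2\le-\tfrac12\lambda^2(1-\rho)^2 .
\end{equation}
Let $\sD$ be the \Dec{} trajectory from the initial state, with position $\pD$, velocity $\vD$ and launch position $\AD$. By \eqref{eq:init},
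\begin{equation}\label{eq:SD}
\pD(t)+\vD(t)^2/(2\beta)\le0,\qquad\forall\,t\ge0 .
\end{equation}
The next lemma will show that a run uses a small guide only when its competitors also have little room.

\begin{lemma}\label{lem:scale}
Suppose that plan $i$ of a run has $T_i>\tau_i$ and scale $\lambda_i<1$. If its position equals that of its guide at a time $u\in[\tau_i,T_i]$, then $\AD(u)\ge-\lambda_i^2d$.
\end{lemma}
\begin{IEEEproof}
Every plan $j\le i$ has $T_j>\tau_j$. Denote its scale by $\lambda_j$ and its guide by $q_j$. For $j<i$, the \Dec{} continuation from $\tau_{j+1}$ is never ahead of plan $j$, and $q_j\le q_{\lambda_j,T_{j+1}}$ up to time $T_{j+1}$. Hence $\lambda_0\le\dots\le\lambda_i$.

Next, if $\sD$ stays behind $q_j$ on $[\tau_j,T_j]$ and has the same position as $q_j$ at a time $u_j$ in this interval, then
\begin{equation}\label{eq:touch}
\AD(u_j)\ge-\lambda_j^2d\ge-\lambda_i^2d .
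\end{equation}
Indeed, if $u_j<T_j$, then $\vD(u_j)\le\dot q_j(u_j)$ and \eqref{eq:Aguide} applies. If $u_j=T_j$, then $\pD(u_j)=0$, and \eqref{eq:SD} gives $\vD(u_j)=0$.

Suppose now that $\AD(u)<-\lambda_i^2d$. We show by induction on $j\le i$ that plan $j$ coincides with $\sD$ on $[\tau_j,u]$. Its state at $\tau_j$ is that of $\sD$, by the induction hypothesis or because $j=0$. So $\sD$ stays behind $q_j$. It meets $q_j$ at some $u_j\in[\tau_j,T_j]$, since otherwise $\lambda_j<1$ could be increased. By \eqref{eq:touch} and the monotonicity of $\AD$, we have $u_j>u$. Plan $j$ has velocity at least $\vD$, and its position at $u_j$ is at most $q_j(u_j)=\pD(u_j)$. It therefore coincides with $\sD$ on $[\tau_j,u_j]$, which completes the induction.

Thus $\sD$ meets $q_i$ at time $u$, and \eqref{eq:touch} gives a contradiction.
\end{IEEEproof}

The last two lemmas serve the lower bounds.

\begin{lemma}\label{lem:reach}
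Assume \eqref{eq:setting}. There is $t^\star>0$, depending only on $\beta$ and the initial state, with the following properties.
\begin{itemize}
\item[(i)] Every state with $A\in[-1/2,0]$ can be reached at any prescribed time $t\ge t^\star$.
\item[(ii)] If $t^\star\le t_j\le B$, some trajectory of cost $t_j+\psi(B-t_j)$ is $m$-admissible in $\mathcal S_j$ for all $m\ge0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) Brake to rest, move to rest at the position $A$, wait, and accelerate for the duration $v\le1$. Apart from the waiting, this takes a uniformly bounded time.

(ii) Let $\eta=\min\{B-t_j,1/\kappa\}$, $v=1-\eta$ and $p=-v\eta+\beta\eta^2/2$. Then $A=(\kappa\eta^2-1)/2\in[-1/2,0]$. Reach this state at $t_j$ and continue by \Acc{}. The cost is $\Phi(t_j)=t_j+\eta-\kappa\eta^2/2$.

Since $v\ge\beta\eta$, the \Dec{} continuation from $t_j$ reaches the position $0$ at time $t_j+\eta$ with velocity $1-\kappa\eta$. Either this time is $B$ or this velocity is $0$. The continuation therefore has $p(B)\le0$ and provides a backup at every $t_k<t_j$. The later sets $\W_k$ are empty.
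\end{IEEEproof}

\begin{lemma}\label{lem:gron}
Let $\epsilon\in\mathbb R$ and $0\le u\le B$. Suppose that a trajectory has $p(B)\le0$ and
\begin{equation}\label{eq:laghyp}
\Phi(t)\le t+\psi(B-t)+R+\epsilon,\qquad\forall\,t\in[u,B].
\end{equation}
Then $h(t)\triangleq p(t)+D(B-t)+\epsilon$ satisfies $h(u)\ge-1/2$ and
\begin{equation}
\epsilon\ge h(u)\exp\Big(-\int_0^{B-u}\frac{d\theta}{y(\theta)}\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $y=y(B-t)$. By \eqref{eq:equal}, the hypothesis \eqref{eq:laghyp} says that $h\ge\big((1-v)^2-y^2\big)/2$. This gives $h\ge-1/2$, and also $h\ge y(1-v-y)=-y\dot h$. Hence $h(t)\exp\big(-\int_0^{B-t}d\theta/y(\theta)\big)$ is non-decreasing on $[u,B]$. Its value at $B$ is $p(B)+\epsilon\le\epsilon$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:profile}}\label{app:profile}
\begin{IEEEproof}
Since $\omega^2+1=4\kappa$, we have $0<\phi_*<\pi/2$, $\sin\phi_*=\omega/(2\kappa)$ and $\cos\phi_*=1-1/(2\kappa)$. So the arc runs from $\langle\theta,y\rangle=\langle0,\rho\rangle$ to $\langle1/\kappa,1\rangle$. Differentiation gives
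\begin{equation}\label{eq:ode}
\frac{d\theta}{d\phi}=\frac2\omega\,y>0,\qquad\frac{dy}{d\phi}=\frac2\omega(y-\kappa\theta).
\end{equation}
Moreover, $y-\kappa\theta=\rho e^{\phi/\omega}(\cos\phi-\cot\phi_*\sin\phi)\ge0$. The arc is thus a graph with $dy/d\theta=1-\kappa\theta/y\in[0,1]$.

Both sides of \eqref{eq:equal} equal $R$ at $\theta=0$. Both have derivative $1-\kappa\theta$ on $[0,1/\kappa]$ and are constant afterwards. This proves \eqref{eq:equal}, and taking $\theta=1/\kappa$ gives $d=R-\beta/(2\kappa)$.

Since $y\le1$, we have $dy/d\theta\le1-\kappa\theta$, and so $1-y(\theta)\le(1-\kappa\theta)^2/(2\kappa)$ on $[0,1/\kappa]$. Integration yields $d\le1/(6\kappa^2)$. Finally, by \eqref{eq:ode}, the integral in \eqref{eq:d} equals $2\phi_*/\omega=-\ln(2R)$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:plan}}\label{app:plan}
\begin{IEEEproof}
The case $T=\tau$ is immediate, so let $T>\tau$. The function $q_{\lambda,T}(t)$ is jointly continuous in $\lambda\in[0,1]$ and $t$. The set of feasible scales is therefore closed, and it contains $0$. The set of feasible switching times is closed and contains $\tau$. Hence $\lambda$ and $\tA$ exist.

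Suppose that $\tA<T$. An \Acc-\Dec{} trajectory with a later switching time gets ahead of $q$. The infimum of the times at which it is ahead lies in $[\tA,T]$, and \eqref{eq:contact} holds there. Let the switching time decrease to $\tA$ and take a limit point of these times. This shows that the closed set defining $\tC$ is non-empty.

If $\tC<T$, the \Acc-\Dec{} trajectory has $p\le q$ to the right of $\tC$, so $v(\tC)=\dot q(\tC)$. The plan thus joins the guide with continuous velocity. It obeys \eqref{eq:kin}, stays behind $q$, and has $p(T)\le q(T)=0$.

Finally, suppose that $v(t)=0$ for some $t\in[\tA,\tC)$. Then the plan rests on $[t,\tC]$, and \eqref{eq:contact} gives $\dot q(\tC)=0$. As $\dot q$ is non-negative and non-decreasing, the guide also rests on this interval. So \eqref{eq:contact} holds at $t$, contrary to the choice of $\tC$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:compare}}\label{app:compare}
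\begin{IEEEproof}
For two simultaneous states $\langle p,v\rangle$ and $\langle p',v'\rangle$, put
\begin{align}
f_\lambda&\triangleq p'-p+\tfrac12(\lambda-v)^2-\tfrac12(\lambda-v')^2\notag\\
&=A'-A+\lambda(v'-v).\label{eq:f}
\end{align}
Note that $f_1=\Phi-\Phi'$. Steps 1--3 prove the following claim, and Step 4 deduces the proposition.

\emph{Claim:} Suppose that the plan in force at time $t$ has target $T$ and that $\tA\le t<T$. If $v'(t)\ge v(t)$, then $f_1(t)\le R$.

\emph{Step 1: reduction to a time on the guide.} From time $t$, continue $\sigma$ by its current plan and $\sigma'$ by \Dec{}. Let $u=\max\{t,\tC\}$. On $[t,u)$, both continuations brake with $v'\ge v>0$, by Proposition~\ref{prop:plan}. There \eqref{eq:lag} gives $\dot f_1=\kappa(v'-v)\ge0$. It therefore suffices to prove $f_1\le R$ for the two continuations at time $u$.

All quantities in Steps 2 and 3 are taken at time $u$, and $\lambda$ is the scale of the plan. We have $v'\ge v$, and the primed continuation has a non-positive position at $T$.

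\emph{Step 2: the scaled bound.} We show that, for $\lambda>0$,
\begin{equation}\label{eq:scaled}
f_\lambda\le\lambda^2R,\qquad A\le-\tfrac12\lambda^2(1-\rho)^2 .
\end{equation}
If $u<T$, the plan has the state of its guide. By \eqref{eq:equal},
\[
-p+\tfrac12(\lambda-v)^2=\lambda^2\psi\big((T-u)/\lambda\big)+\lambda^2R .
\]
Lemma~\ref{lem:brake} for the primed state gives the first inequality in \eqref{eq:scaled}, and \eqref{eq:Aguide} gives the second.

If $u=T$, then $p'\le0=p$ and $v\ge\lambda(1-\rho)$, which gives the second inequality. For the first, $f_\lambda\le(\lambda-v)^2/2\le\lambda^2R$ when $v\le\lambda$, and $f_\lambda\le0$ when $\lambda<v\le v'$.

For $\lambda=1$, the claim is proved.

\emph{Step 3: scales below $1$.} Let $\lambda<1$ and $\ell=\lambda^2d$. By Lemma~\ref{lem:scale}, $\pD\ge\AD\ge-\ell$. Together with \eqref{eq:SD}, this gives $\vD^2\le2\beta\ell/\kappa$.

Along the primed trajectory, $w\triangleq v'-\vD$ is non-negative, starts at $0$ and has $\dot w\le\kappa$. Hence
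\[
\frac{w^2}{2\kappa}\le\int_0^uw\,dt=p'-\pD\le\ell .
\]
It follows that
\begin{align*}
-A'&\le\tfrac12(\vD+w)^2-\pD-\frac{w^2}{2\kappa}\\
&=-\AD+\vD w+\frac{\beta w^2}{2\kappa}\le(1+\sqrt\beta)^2\ell .
\end{align*}
The maximum of $(1+x)/(1+x^2)$ is $(1+\sqrt2)/2$, whose square is less than $3/2$. With $x=\sqrt\beta$ and $d\le1/(6\kappa^2)$, we obtain $-A'\le\lambda^2/4$.

If $\lambda=0$, then $\vD=w=0$. So $v=v'=0$ and $f_1=p'\le0$. If $\lambda>0$, then \eqref{eq:scaled} and $\rho^2+(1-\rho)^2\ge1/2$ give
\[
A-A'\le\lambda^2\big(\tfrac14-\tfrac12(1-\rho)^2\big)\le\lambda^2R .
\]
By \eqref{eq:f}, $\lambda(v'-v)=f_\lambda+A-A'\le2\lambda^2R$. Therefore
\[
f_1=f_\lambda+(1-\lambda)(v'-v)\le(2\lambda-\lambda^2)R\le R,
\]
which proves the claim.

\emph{Step 4: an invariant.} Return to the original trajectories, and let $E\triangleq\max\{f_1,p'-p\}$. This function is locally Lipschitz, and $E(0)=0$. At almost every time, its derivative equals that of each function attaining the maximum. Consider such a time with $E>R$.
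\begin{itemize}
\item If $v'\le v$, then $E=p'-p$ and $\dot E=v'-v\le0$.
\item If $v'>v$, then $E=f_1>R$. By the claim, $\sigma$ is in an \Acc{} phase, so $\dot E=-\dot\Phi'\le0$ almost everywhere.
\end{itemize}
Thus $E\le R$ at all times, which gives the position bound.

For the cost bound, we may assume that $\sigma'$ enters. After its entry time it has $p'>0$, so by hypothesis no such time precedes the target in force. Replacing $\sigma'$ by \Acc{} after its entry therefore preserves the hypothesis and the cost. The run enters no earlier than $T_N$ and is \Acc{} from $T_N$ on. For large $t$, \eqref{eq:lag} now gives $C(\sigma)-C(\sigma')=f_1(t)\le R$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{IEEEproof}
(i) At $t_0$, all the plans considered exist by \eqref{eq:init}, and the unbounded window is accepted. At a later decision, they exist because the stored plan has $p(T)\le0$ and $\alpha<T$. The target never increases, and it cannot change once $t_k\ge T$. The output is therefore a run, and its cost is finite.

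A plan stored at $t_j$ occupies the resource only within its window. It satisfies \eqref{eq:backup} with $m=0$ for $\W_j$, and by \eqref{eq:info} for all later sets. The stored plan thus provides a backup at every decision time.

(ii) and (iii). Let $m=R$ in part (ii) and $m=0$ in part (iii). Let $\sigma'_k$ be a backup of $\sigma'$ at $t_k$, and let $T^{(k)}$ be the target after the decision at $t_k$. We prove by induction the statement
\[
\mathscr P_k:\quad\text{if }T^{(k)}>t_k,\text{ then }p^{\sigma'_k}(T^{(k)})\le0 .
\]
For $t\in[t_k,t_{k+1})$, the \Dec{} continuation of $\sigma'$ from $t$ is never ahead of $\sigma'_k$. So $\mathscr P_k$ implies the hypothesis of Proposition~\ref{prop:compare} on this interval, and the statements $\mathscr P_k$ together imply \eqref{eq:guarantee}.

Suppose that $\mathscr P_j$ holds for all $j<k$ and that $\mathscr P_k$ fails. We have $p^{\sigma'}(t_k)\le0$. This follows from \eqref{eq:init} if $k=0$, and otherwise from $\mathscr P_{k-1}$ and $T^{(k-1)}\ge T^{(k)}>t_k$. Hence $\sigma'_k$ enters at a time in $[t_k,T^{(k)})$.

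The times at which $\sigma'_k$ lies in $(0,L+m)$ form an interval of length at least $L$ that is disjoint from $\W_k$. This interval lies in a window with endpoints $\alpha<\gamma$, where
\[
\alpha<T^{(k)},\qquad p^{\sigma'_k}(\alpha)\le0 .
\]
The algorithm examines this window at $t_k$. It suffices to show that it accepts it, for then $T^{(k)}\le\alpha$, a contradiction.

If $\gamma=\infty$, the window is accepted. A yielding scenario has no other windows, so part (iii) is proved.

Now let $\gamma<\infty$ and $m=R$. Then $p^{\sigma'_k}(\gamma)\ge L+R$. Let $\hat\sigma$ be the run formed by the plans stored before $t_k$, followed by the plan with target $\alpha$ from $t_k$. The pair $\hat\sigma,\sigma'_k$ satisfies the hypothesis of Proposition~\ref{prop:compare}. Before $t_k$, this follows from $\mathscr P_0,\dots,\mathscr P_{k-1}$, and from $t_k$ on it follows from $p^{\sigma'_k}(\alpha)\le0$. Consequently,
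\[
p^{\hat\sigma}(\gamma)\ge p^{\sigma'_k}(\gamma)-R\ge L,
\]
and the window is accepted.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{IEEEproof}
Let $r$ be the largest $m$-regret in $\mathcal S_1,\dots,\mathcal S_K$, which we may assume finite. Let $\sigma$ be the random output in $\mathcal S_K$. By safety, $p^\sigma(B)\le0$ almost surely.

The observations before $t_j$ are the same in $\mathcal S_j$ and $\mathcal S_K$, so the state at $t_j$ has the same distribution in both. In $\mathcal S_j$, the agent does not enter before $t_j$. By \eqref{eq:lag}, its expected cost there is at least $\mathbb E\,\Phi^\sigma(t_j)$. Lemma~\ref{lem:reach}(ii) gives
\[
\mathbb E\,\Phi^\sigma(t_j)\le t_j+\psi(B-t_j)+r,\qquad t^\star\le t_j\le B .
\]
Round any $t\in[t^\star,B]$ up to a decision time. Since $\Phi^\sigma$ and $\psi$ are non-decreasing,
\begin{equation}\label{eq:mean}
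\mathbb E\,\Phi^\sigma(t)\le t+\psi(B-t)+r+\delta .
\end{equation}
The constraints \eqref{eq:kin} are convex, so $\mathbb E\,p^\sigma(t)$ defines a trajectory. By Jensen's inequality, its lag is at most the left-hand side of \eqref{eq:mean}. Apply Lemma~\ref{lem:gron} to it with $u=t^\star$ and $\epsilon=r+\delta-R$. Since $y\le1$, we get $\epsilon\ge-\frac12e^{-(B-t^\star)}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:margin}}\label{app:margin}
\begin{IEEEproof}
Let $\sigma$ be the output when $s_1$ is never observed, so that $\W_k=(t_k,B)$. Robust safety gives $p^\sigma(B)\le0$.

Fix $\zeta\in(0,1)$. A period that starts with velocity above $\zeta$ covers at least a fixed positive distance. For large $B$, there is therefore a decision time $t_j\ge t^\star$ with $v^\sigma(t_j)\le\zeta$, and $t_j$ is bounded independently of $B$.

For $g>0$, consider the scenario with a single observation, made at $t_j$, which shows $s_1$ at rest with earliest entry time $t_j+g$. For large $B$, we have $\W_k=(\max\{t_k,t_j+g\},B)$ for $k\ge j$. The policy follows $\sigma$ until $t_j$. Unless it has $p(t_j+g)\ge L$, it cannot enter before $B$ and pays at least $B$.

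For $0\le\eta\le1/\kappa$, let $\sigma'_\eta$ reach the state $\langle-\beta\eta^2/2,\beta\eta\rangle$ at $t_j$ and continue by \Acc{}. This is possible by Lemma~\ref{lem:reach}(i), since $A=-\beta\kappa\eta^2/2\ge-1/2$. From that state, \Dec{} stops at $0$. So $\sigma'_\eta$ is $m$-admissible whenever $p'(t_j+g)\ge L+m$, and its cost is bounded independently of $B$. For large $B$, the regret bound thus yields
\begin{equation}\label{eq:must}
p'(t_j+g)\ge L+m\quad\Longrightarrow\quad p(t_j+g)\ge L .
\end{equation}

(i) Let $X(g)\triangleq\int_0^g\min\{t,1\}\,dt$, and define $g_0$ by $X(g_0)=L$. Take $\eta=\min\{g,1/\kappa\}$. The velocity of $\sigma'_\eta$ at $t_j+t$ is at least $\min\{t,1\}$, and exceeds it by $\beta\eta$ for $0\le t\le\eta$. Hence
\[
p'(t_j+g)\ge X(g)+\tfrac12\beta\eta^2,\qquad p(t_j+g)\le X(g)+\zeta g .
\]
As $g\uparrow g_0$, the first bound tends to $L+\beta\min\{L,1/(2\kappa^2)\}$. If (i) were false, we could choose $g<g_0$ for which it exceeds $L+m$, and then $\zeta$ with $X(g)+\zeta g<L$. This contradicts \eqref{eq:must}.

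(ii) Take $\eta=1/\kappa$ and $g=1/(2\kappa)+L+m$. From $t_j$ on, $\Phi'=t_j+1/(2\kappa)$, so $p'(t_j+g)\ge t_j+g-\Phi'=L+m$. By \eqref{eq:must}, the \Acc{} continuation of $\sigma$ from $t_j$ has position at least $L$ at $t_j+g$. It has then covered a distance of at least $1/2$, so its velocity is $1$. Hence $\Phi^\sigma(t_j)\le t_j+g-L$. Using $v^\sigma(t_j)\le\zeta$ and \eqref{eq:d}, we obtain
\begin{equation}\label{eq:ahead}
p^\sigma(t_j)+d\ge R-m-\zeta .
\end{equation}

Now consider, for each $t_i\in[t^\star,B]$, the scenario whose first observation is made at $t_i$ and shows that $s_1$ has left. It has the same sets $\W_k$ as $\mathcal S_i$. The argument leading to \eqref{eq:mean} shows that $\sigma$ satisfies \eqref{eq:laghyp} on $[t^\star,B]$ with $\epsilon=r+\delta-R$.

Apply Lemma~\ref{lem:gron} with $u=B-1/\kappa$, which exceeds $t_j$ for large $B$. By \eqref{eq:ahead} and \eqref{eq:d},
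\[
\epsilon\ge2R\,(R-m-\zeta+\epsilon).
\]
Letting $\zeta\to0$ and rearranging proves (ii).
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:YS}}\label{app:YS}
\begin{IEEEproof}
In $\mathcal S_K$, as long as $t_{k+1}<B$, the policy of \cite{YS} moves to a reachable state $\mathbf x=\langle p,v\rangle$ with $p\le0$ that minimizes its objective $V_{\max}$. Except possibly in a fixed number of initial steps, every exit time of $s_1$ in $[t_{k+1},B]$ is compatible with its information. By \cite[Definitions 4 and 5 and Section IV-C]{YS}, the objective is then
\[
V_{\max}(\mathbf x)=\sup_{t_{k+1}\le T\le B}\ \min_{\sigma:\ \tin^\sigma\ge T}\big(C(\sigma)-T\big),
\]
where $\sigma$ starts from $\mathbf x$ at $t_{k+1}$.

Put $H(\mathbf x)\triangleq-p+(1-v)^2/2$. Taking $T=t_{k+1}$ shows that $V_{\max}\ge H$. If $p+v^2/(2\beta)\le0$, we also have
\begin{equation}\label{eq:Vup}
V_{\max}(\mathbf x)\le\max\{H(\mathbf x),1/2\}.
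\end{equation}
Indeed, if \Acc{} enters no earlier than $T$, it has $C-T\le H$. Otherwise, by continuity, some \Dec-\Acc{} trajectory enters exactly at $T$, and it has $C-T\le1/2$.

Fix $\epsilon\in(0,1/4)$. Choose $0<\nu\le\min\{\delta,1/2\}$ with $2\nu\delta+2\nu^2/\beta\le\epsilon$. Then choose $\zeta>0$ with $\zeta(1+\delta)<\min\{\nu/2,\epsilon\}$. Suppose that in one of these steps $p(t_k)\le-\epsilon$ and $v\le\zeta$ throughout $[t_k,t_{k+1}]$. The chosen state then has
\[
V_{\max}\ge-p(t_k)+\tfrac12-\zeta(1+\delta).
\]
The agent could instead raise its velocity by $\nu$ and keep it constant afterwards. The resulting state has $p+v^2/(2\beta)\le0$, and by \eqref{eq:Vup} it has
\[
V_{\max}\le-p(t_k)+\tfrac12-\min\{\nu/2,\epsilon\}.
\]
This contradicts the choice made by the policy.

Hence the velocity exceeds $\zeta$ somewhere in every such period with $p(t_k)\le-\epsilon$, and each of these periods covers at least a fixed positive distance. So $p>-\epsilon$ after a time that is bounded independently of $B$.

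For large $B$, the agent thus stays in $[-\epsilon,0]$ during $[B-1,B]$, and at some moment of this interval its velocity is at most $\epsilon$. Since $A$ is non-decreasing, its entry velocity is at most $\sqrt{\epsilon^2+2\epsilon}$. Its cost is therefore at least $B+\frac12\big(1-\sqrt{\epsilon^2+2\epsilon}\big)^2$. Lemma~\ref{lem:reach}(ii) provides a competitor of cost $B$, and $\epsilon$ was arbitrary.
\end{IEEEproof}

\end{document}
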